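# BRANCH-WIDTH AND THE BLOCK SIZE OF IDEAL PRECONDITIONERS FOR SYMMETRIC KKT SYSTEMS ARISING FROM INTERIOR POINT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all symmetric formulations of the Interior Point Newton equations for linear programming in which each barrier weight, or its reciprocal, multiplies one constant matrix of rank one. The class contains the normal, reduced and unreduced equations, and allows auxiliary unknowns and any fixed change of basis. We precondition by positive definite block diagonal matrices with a fixed partition and arbitrary iterate-dependent entries.

For network flow on a 2-connected graph, we prove that blocks of order less than one third of the treewidth never suffice. For every formulation there is a problem along whose infeasible central path the best attainable condition number grows at least like $1/\mu$, where $\mu$ is the duality measure. The unreduced matrix does no worse without preconditioning. Conversely, blocks of order at most $3/2$ times the treewidth give a bounded condition number for a suitable formulation. For indecomposable totally unimodular constraints and formulations of saddle point type, we determine the least block size within a factor $3/2$.

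**Key words.** linear programming, interior point methods, indefinite linear systems, preconditioners, condition number, branch-width

## 1. Introduction

The linear systems solved by a primal-dual Interior Point (IP) method can be written in many equivalent ways, whose conditioning may differ greatly. We study how much can be gained from this freedom for the problem

$$\min_x\ c^Tx\quad\text{subject to}\quad Jx=b,\ x\ge0, \tag{1.1}$$

where $J\in\mathbb R^{m\times n}$ has full row rank and $1\le m<n$. Let $x,z>0$ be the current primal and dual slack iterates, let $d_i=z_i/x_i$ be the barrier weights, and let $\mu=x^Tz/n$. The normal, reduced and unreduced matrices are

$$K_1=JD^{-1}J^T,\qquad K_2=\begin{bmatrix}D&J^T\\J&0\end{bmatrix},\qquad K_3=\begin{bmatrix}0&J^T&-Z^{1/2}\\J&0&0\\-Z^{1/2}&0&-X\end{bmatrix}.$$

The matrix $K_3$ stays well conditioned near a nondegenerate solution [8, 11]. Morini, Simoncini and Tani [16] gave spectral intervals that reflect this property, also for quadratic programs. They further constructed a block diagonal preconditioner whose spectral intervals do not depend on the iterate [16, Theorem 4.5]. Its two blocks have orders $n$ and $n+m$ and change at every iteration, and they identify the cost of these blocks as the main practical difficulty. Later work compared the preconditioned formulations [17] and proposed new ones [1, 10].

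This line of research raises a general question. Given $J$, is there some formulation, possibly much larger than $K_3$, that stays well conditioned for all $b$ and $c$ when only a diagonal scaling, or a set of small blocks, is updated?

We answer this question for network constraints. We allow every symmetric formulation in which each $d_i$, or its reciprocal, multiplies one constant rank-one matrix. The preconditioner is positive definite and block diagonal with respect to a fixed partition. Assuming that $J$ does not split into independent subproblems, we prove the following.

1. If $J$ contains a 2-connected network of treewidth $\mathrm{tw}$ and the blocks have order less than $\mathrm{tw}/3$, then on some infeasible central path the optimally preconditioned condition number is $\Omega(1/\mu)$ (Theorem 3.2). On the same path, the unpreconditioned $K_3$ has condition number $\mathcal O(1/\mu)$.
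2. If $J$ is totally unimodular, and the formulation and partition are of saddle point type, then a bounded condition number requires a block of order at least the branch-width $\mathrm{bw}(J)$ (Theorem 3.6).
3. For every such indecomposable $J$, totally unimodular or not, some saddle point formulation with blocks of order at most $\frac32\mathrm{bw}(J)$ has preconditioned condition number at most $48n^2$ at all iterates (Theorem 4.1).

In particular, diagonal scaling of some formulation removes the ill-conditioning on a 2-connected network exactly when the network is series-parallel. Treewidth is known to govern the cost of direct methods in IP algorithms, see, e.g., [5]. We are not aware of earlier lower bounds on conditioning that range over reformulations of arbitrary dimension.

The bounds concern block size, not running time: a large sparse block may be cheap to solve with [20]. They also do not apply to a change of basis that depends on the iterate, such as the maximum weight basis preconditioner, whose condition number is uniformly bounded [15]. They show that this adaptivity cannot be replaced by one fixed change of basis followed by small block updates.

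Section 2 defines the class of formulations and derives a normal form. Section 3 proves the lower bounds, Section 4 gives the construction, and Section 5 concludes. Two combinatorial lemmas are proved in the Appendix.

**Notation.** We use the 2-norm, and $\operatorname{cond}(M)=\|M\|\|M^{-1}\|$. We write $X=\operatorname{diag}(x)$, and likewise $Z$ and $D$. For an index set $\mathcal X$, $J_{\mathcal X}$ is the corresponding column submatrix, $1_{\mathcal X}$ is the indicator vector, and $I_{\mathcal X}=\operatorname{diag}(1_{\mathcal X})$. The coordinate vectors are $e_i$. A *constant vector* is a multiple of the vector $\mathbf 1$ of ones. A *basis* is a set $B$ of $m$ indices with $J_B$ nonsingular. SPSD means symmetric positive semidefinite.

## 2. Preliminaries

The connectivity function of $J$ is

$$\lambda(\mathcal X)=\operatorname{rank}J_{\mathcal X}+\operatorname{rank}J_{\mathcal X^c}-m.$$

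It is nonnegative, submodular and invariant under complementation. Throughout, $J$ is assumed *indecomposable*: $\lambda(\mathcal X)>0$ for every nonempty proper subset $\mathcal X$. Otherwise (1.1) splits into independent problems. Each index then belongs to some basis and is missing from another, and the orthogonal projector $\Pi$ onto $\ker J$ is irreducible.

**Formulations.** Let $S(d)$ be the leading $n\times n$ block of $K_2^{-1}$, so that $S(\mathbf 1)=\Pi$. Computing a Newton direction amounts to applying $S(d)$. By the Cauchy–Binet formula and Cramer's rule,

$$p(d):=(-1)^m\det K_2=\sum_{B}\det(J_B)^2\prod_{i\notin B}d_i,\qquad S_{ii}=\frac{\partial_ip}{p}. \tag{2.1}$$

**Definition 1.** *A* formulation *is a real symmetric matrix function of any order $N$,*

$$L(d)=L_0+\sum_{i=1}^nd_i^{\varepsilon_i}L_i,\qquad \varepsilon_i=\pm1,\quad \operatorname{rank}L_i=1\ \ (i\ge1),$$

*which is nonsingular for $d>0$ and satisfies $S=A_0+A_1L^{-1}A_2$ for some matrices $A_j$ whose entries are polynomials in the $d_i$ and $d_i^{-1}$. We set $\mathcal P=\{i:\varepsilon_i=1\}$ and $\mathcal Q=\{i:\varepsilon_i=-1\}$.*

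Examples are $K_1$, $K_2$ and the null-space equations. Scaling the last block row and column of $K_3$ by $Z^{-1/2}$ also gives a formulation, and diagonal scaling does not affect (2.2) below. If $L$ is a formulation, so is $T^TLT$ for every constant nonsingular $T$. Thus the class also accounts for a factorization that is computed once and reused.

Fix a partition of $\{1,\dots,N\}$ into blocks, and let $E_k$ be the coordinate projector onto block $k$. The *block size* $s$ is the largest order of a block. Define

$$\kappa(d)=\inf_P\ \operatorname{cond}\big(P^{-1/2}L(d)P^{-1/2}\big), \tag{2.2}$$

where $P$ ranges over the positive definite block diagonal matrices. The infimum is taken separately for each $d$. We say that an *ideal preconditioner* exists if $\sup_{d>0}\kappa(d)<\infty$.

**Definition 2.** *A formulation and a partition are of* saddle point type *if*

$$L(d)=\begin{bmatrix}F&G^T\\G&-C\end{bmatrix},\qquad F=\sum_{i\in\mathcal P}d_iu_iu_i^T,\quad C=\sum_{i\in\mathcal Q}d_i^{-1}u_iu_i^T,$$

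*with $G$ constant, and each block of the partition lies within one of the two displayed groups of unknowns. Either group may be empty.*

**Test paths.** Split $\{1,\dots,n\}$ into sets $\mathcal I$ and $\mathcal A$, let $a\in\mathbb R^n$ be positive, and put

$$(x_i,z_i)=(a_i^{-1/2},\mu a_i^{1/2})\ \ (i\in\mathcal I),\qquad (x_i,z_i)=(\mu a_i^{1/2},a_i^{-1/2})\ \ (i\in\mathcal A).$$

Let $(\hat x,\hat z)$ be the limit as $\mu\to0$, and take $b=J\hat x$, $c=\hat z$ and zero equality multipliers. Then $x_iz_i=\mu$, and the primal and dual residuals are proportional to $\mu$. This is an infeasible central path of (1.1) with a strictly complementary limit. We call it a *test path*. Its weights are

$$d_i=a_i\mu\ \ (i\in\mathcal I),\qquad d_i=(a_i\mu)^{-1}\ \ (i\in\mathcal A).$$

On every test path,

$$\operatorname{cond}(K_3)=\mathcal O(1/\mu). \tag{2.3}$$

Indeed, $K_3$ is bounded and similar to the unsymmetric Newton matrix. A Newton system with bounded right-hand side reduces to $Z\xi+X\eta=\mathcal O(1)$ with $\xi\in\ker J$ and $\eta\in\operatorname{range}J^T$. The two terms are orthogonal because $XZ=\mu I$, so $\xi,\eta=\mathcal O(1/\mu)$. Hence the eigenvalues of $K_3^{-1}$ are $\mathcal O(1/\mu)$.

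**Branch-width.** Consider a tree whose leaves are the column indices and whose other vertices have degree three. Each edge splits the leaves into sets $\mathcal X$ and $\mathcal X^c$. The width of the tree is the largest resulting $\lambda(\mathcal X)$, and $\mathrm{bw}(J)$ is the least width of such a tree. Many authors add one to this number.

For a graph $\mathcal G$, we define $\lambda$ and $\mathrm{bw}(\mathcal G)$ from its oriented incidence matrix with redundant rows removed. If $\mathcal G$ is 2-connected, then by [13, 14, 18] its treewidth satisfies

$$\mathrm{bw}(\mathcal G)\le\mathrm{tw}(\mathcal G)\le\tfrac12\big(3\,\mathrm{bw}(\mathcal G)+1\big). \tag{2.4}$$

Moreover, $\mathrm{bw}(\mathcal G)=1$ exactly when $\mathcal G$ is series-parallel, that is, has no minor equal to the complete graph on four vertices.

We need two further known results.

**Theorem 2.1** ([18]; see also [9]). *Let $\mathcal E$ be the column set of a matrix of branch-width greater than the integer $h\ge1$. There is a family $\mathcal T$ of subsets of $\mathcal E$, called a tangle, such that:*

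1. *if $\lambda(\mathcal X)\le h$, then $\mathcal X\in\mathcal T$ or $\mathcal X^c\in\mathcal T$;*
2. *no three members of $\mathcal T$, not necessarily distinct, cover $\mathcal E$;*
3. *every singleton belongs to $\mathcal T$.*

**Theorem 2.2** ([7]). *Two real symmetric matrices with equal corresponding principal minors are similar through a diagonal matrix with entries $\pm1$.*

The next lemma shows that every formulation carries a copy of $\ker J$ and of $\operatorname{range}J^T$.

**Lemma 2.3.** *For every formulation, $\det L(d)\prod_{i\in\mathcal Q}d_i$ is a nonzero constant multiple of $p(d)$. After replacing $L$ by $-L$ if necessary, we can write*

$$L(d)=L_0+\sum_{i\in\mathcal P}d_iu_iu_i^T-\sum_{i\in\mathcal Q}d_i^{-1}u_iu_i^T$$

*so that $U=[u_1,\dots,u_n]$ and $V=L(\mathbf 1)^{-1}U$ satisfy*

$$U^TV\xi=I_{\mathcal P}\xi,\quad L_0V\xi=UI_{\mathcal Q}\xi,\quad U^TV\eta=-I_{\mathcal Q}\eta,\quad L_0V\eta=UI_{\mathcal P}\eta \tag{2.5}$$

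*for all $\xi\in\ker J$ and $\eta\in\operatorname{range}J^T$. If no $d_i$ equals one, then*

$$L(d)^{-1}=L(\mathbf 1)^{-1}-V\big((D-I)^{-1}+\Pi\big)^{-1}V^T. \tag{2.6}$$

*Proof.* The polynomial $\ell=\det L\prod_{i\in\mathcal Q}d_i$ has degree at most one in each variable. By Definition 1 and (2.1), $\ell\,\partial_ip/p$ is a polynomial in the weights and their reciprocals.

Let $q$ be an irreducible factor of $p$ that involves $d_i$. It is not a monomial, since every index belongs to a basis. It does not divide $\partial_ip$, which is nonzero and free of $d_i$. Hence $q$ divides $\ell$. Since $p$ has degree exactly one in every variable, it has no repeated factor. Thus $p$ divides $\ell$, and the quotient is constant.

Write $\varepsilon_iL_i=\sigma_iu_iu_i^T$ with $\sigma_i=\pm1$, and put $\Theta=I_{\mathcal Q}+\operatorname{diag}(\sigma)U^TV$. The determinant formula for low-rank updates gives

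$$\det\big(I+(D-I)\Theta\big)=\frac{\ell(d)}{\ell(\mathbf 1)}=\frac{p(d)}{p(\mathbf 1)}=\det\big(I+(D-I)\Pi\big).$$

So $\Theta$ and $\Pi$ have the same principal minors. In particular, $\sigma_i\sigma_j(U^TV)_{ij}^2=\Pi_{ij}^2$ for $i\ne j$. As $\Pi$ is irreducible, all $\sigma_i$ agree, and we may assume that they equal one. By Theorem 2.2 we can choose the signs of the $u_i$ so that $U^TV=\Pi-I_{\mathcal Q}$.

Now (2.5) follows from $L_0=L(\mathbf 1)-U(I_{\mathcal P}-I_{\mathcal Q})U^T$. Finally, $L(d)=L(\mathbf 1)+U\Phi U^T$ with $\Phi^{-1}=(D-I)^{-1}+I_{\mathcal Q}$, and the Woodbury formula gives (2.6). □

## 3. Lower bounds on the condition number

Both lower bounds follow the same plan. Good conditioning produces an array of vectors, indexed by pairs of blocks, whose row and column sums are known up to constant vectors. If the blocks are small, a tangle removes this ambiguity, and the row and column totals then disagree.

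A *level set* of a vector $w$ is a nonempty set of the form $\{i:w_i=t\}$. We call $w$ *$h$-tame* if $\lambda(\mathcal X)\le h$ for every union $\mathcal X$ of its level sets.

**Lemma 3.1.** *Let $\mathcal E$ be the column set of a matrix of branch-width greater than the integer $h\ge1$. Let $w^{kl},g^k,\tilde g^l\in\mathbb R^{\mathcal E}$, with $k$ and $l$ in finite sets, and suppose that:*

1. *the vectors $\sum_lw^{kl}-g^k$ and $\sum_kw^{kl}-\tilde g^l$ are constant;*
2. *the sum of any subset of a row, or of a column, of the array $(w^{kl})$ is $h$-tame;*
3. *each $g^k$ and $\tilde g^l$ is $h$-tame, and remains so when any entries are set to zero.*

*Then $\sum_kg^k=\sum_l\tilde g^l$.*

*Proof.* Let $\mathcal T$ be as in Theorem 2.1, and let $w$ be $h$-tame. Some level set of $w$ has its complement in $\mathcal T$. Otherwise all level sets belong to $\mathcal T$, and properties 1 and 2 of the tangle put their successive unions in $\mathcal T$. This gives $\mathcal E\in\mathcal T$, which is impossible. By property 2 this level set is unique. Let $\tau(w)$ be the value of $w$ on it.

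If $w$, $w'$ and $w+w'$ are $h$-tame, their three distinguished level sets have a common element. Hence $\tau(w+w')=\tau(w)+\tau(w')$. Also $\tau(t\mathbf 1)=t$, and $\tau(te_i)=0$ by property 3. Assumption 3 therefore gives $\tau(g^k)=\tau(\tilde g^l)=0$.

Subtracting a constant vector from each $w^{kl}$ preserves the assumptions, so we may suppose that $\tau(w^{kl})=0$. Then $\tau$ vanishes on all row and column sums, and the constant vectors in assumption 1 are zero. Both sides of the conclusion equal $\sum_{k,l}w^{kl}$. □

### 3.1. Estimates for network constraints

Let $\mathcal G$ be an oriented graph with edge set $\mathcal E$. Let $\mathcal C$ and $\mathcal R=\mathcal C^\perp$ be the null space and the row space of its incidence matrix. We say that $J$ *contains* $\mathcal G$ if its columns split into three sets $\mathcal E,\mathcal E',\mathcal E''$ with

$$\mathcal C=\{\xi_{\mathcal E}:\ \xi\in\ker J,\ \xi_{\mathcal E''}=0\}.$$

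Taking orthogonal complements gives $\mathcal R=\{\eta_{\mathcal E}:\eta\in\operatorname{range}J^T,\ \eta_{\mathcal E'}=0\}$. Minimum cost flow is the case $\mathcal E'=\mathcal E''=\emptyset$.

**Theorem 3.2.** *Let $J$ be indecomposable and contain a loopless 2-connected graph $\mathcal G$. Take any formulation and any partition with block size $s\le\mathrm{bw}(\mathcal G)/2$; this holds in particular if $s<\mathrm{tw}(\mathcal G)/3$. Then there are a test path and a constant $\gamma>0$ such that*

$$\kappa(d)\ge\gamma/\mu\qquad\text{for all sufficiently small }\mu.$$

The path and the constant depend on the formulation and the partition. By (2.3), on this path reformulation and preconditioning together improve on $K_3$ by at most a constant factor.

We first derive algebraic consequences of good conditioning, using traces that no block diagonal preconditioner can change. With the notation of Lemma 2.3, define

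$$\beta_{kl}(\eta,\xi)=(V\eta)^TE_kL_0E_l\,V\xi,\qquad \eta\in\operatorname{range}J^T,\quad\xi\in\ker J.$$

**Lemma 3.3.** *Suppose that $\liminf_{\mu\to0}\mu\kappa(d)=0$ on every test path. Then $\beta_{kl}(\eta,\xi)=0$ whenever $\eta$ and $\xi$ have disjoint supports. Moreover, there are scalars $\theta_{ik}$ with $\sum_k\theta_{ik}=1$ such that*

$$\sum_l\beta_{kl}(\eta,\xi)=-\sum_{i\in\mathcal Q}\theta_{ik}\eta_i\xi_i,\qquad \sum_k\beta_{kl}(\eta,\xi)=\sum_{i\in\mathcal P}\theta_{il}\eta_i\xi_i. \tag{3.1}$$

*Proof.* Fix $\mathcal I$ and $\mathcal A$. We first expand $L$ and $L^{-1}$ along the test path. We have $L=\mu^{-1}(H_+-H_-)+L_0+\mathcal O(\mu)$, where

$$H_+=\sum_{i\in\mathcal P\cap\mathcal A}a_i^{-1}u_iu_i^T,\qquad H_-=\sum_{i\in\mathcal Q\cap\mathcal I}a_i^{-1}u_iu_i^T.$$

Let $\mathcal H$ be the set of indices in these two sums. The matrix inverted in (2.6) equals

$$W+\mu\operatorname{diag}(a)(I_{\mathcal A}-I_{\mathcal I})+\mathcal O(\mu^2),\qquad W=\Pi-I_{\mathcal I}.$$

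Let the columns of $\Xi$ form a basis of the vectors of $\ker J$ supported in $\mathcal I$. Let those of $\Upsilon$ form a basis of the vectors of $\operatorname{range}J^T$ supported in $\mathcal A$. The equation $\Pi v=I_{\mathcal I}v$ shows that $[\Xi,\Upsilon]$ is a basis of $\ker W$. On this basis the coefficient of $\mu$ is block diagonal, with nonsingular blocks $-\Xi^T\operatorname{diag}(a)\Xi$ and $\Upsilon^T\operatorname{diag}(a)\Upsilon$. Block inversion with respect to $\ker W$ and its orthogonal complement gives

$$L^{-1}=\mu^{-1}R+Y+\mathcal O(\mu),\qquad R=R_+-R_-,$$

with the SPSD matrices

$$R_+=V\Xi\big(\Xi^T\operatorname{diag}(a)\Xi\big)^{-1}\Xi^TV^T,\qquad R_-=V\Upsilon\big(\Upsilon^T\operatorname{diag}(a)\Upsilon\big)^{-1}\Upsilon^TV^T.$$

An empty basis contributes zero. The same inversion gives, with $W^\dagger$ the pseudoinverse,

$$v^TYv'=v^T\big(L(\mathbf 1)^{-1}-VW^\dagger V^T\big)v'\qquad\text{for }v,v'\perp V\ker W. \tag{3.2}$$

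The right-hand side does not depend on $a$.

Now consider

$$t_1=\operatorname{tr}\big(E_kLE_kL^{-1}\big),\qquad t_2=\operatorname{tr}\big(E_kLE_lL^{-1}E_lLE_kL^{-1}\big).$$

A block diagonal $P$ commutes with every $E_k$, so both traces are unchanged when $L$ is replaced by $P^{-1/2}LP^{-1/2}$. Therefore $|t_1|\le N\kappa$ and $|t_2|\le N\kappa^2$. By hypothesis, their coefficients of $\mu^{-2}$ vanish for every $a>0$.

For $t_1$ this means $\operatorname{tr}\big(E_k(H_+-H_-)E_k(R_+-R_-)\big)=0$. Multiplying $a_{\mathcal I}$ by $\alpha>0$ divides $H_-$ and $R_+$ by $\alpha$, and leaves $H_+$ and $R_-$ unchanged. Separating powers of $\alpha$ gives

$$\operatorname{tr}(E_kH_-E_kR_+)=\operatorname{tr}(E_kH_+E_kR_-)=\operatorname{tr}(E_kH_+E_kR_+)+\operatorname{tr}(E_kH_-E_kR_-)=0.$$

All four traces are nonnegative, so all vanish. Hence

$$E_ku_i\perp V\ker W\qquad\text{for all }k\text{ and all }i\in\mathcal H. \tag{3.3}$$

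For $t_2$, write $E_kLE_l=\mu^{-1}T_{-1}+T_0+\mathcal O(\mu)$, where $T_0=E_kL_0E_l$. By (3.3), the product of $R$ with $T_{-1}$ or $T_{-1}^T$, in either order, is zero. Every term of $t_2$ containing both kinds of factor therefore vanishes, and the coefficient of $\mu^{-2}$ gives

$$\operatorname{tr}(T_0RT_0^TR)+\operatorname{tr}(T_{-1}YT_{-1}^TY)=0.$$

By (3.2) and (3.3), the second trace is a linear combination of the functions $(a_ia_j)^{-1}$, $i,j\in\mathcal H$, with constant coefficients. Extracting the power $\alpha^{-1}$ as before yields

$$\operatorname{tr}(T_0R_+T_0^TR_-)+\operatorname{tr}(T_0R_-T_0^TR_+)=\sum_{i\in\mathcal Q\cap\mathcal I}\ \sum_{j\in\mathcal P\cap\mathcal A}\frac{\zeta_{ij}}{a_ia_j} \tag{3.4}$$

with constants $\zeta_{ij}$.

Let a single $a_i$, $i\in\mathcal Q\cap\mathcal I$, tend to zero. Since $J$ has no zero column, $\Xi^T\operatorname{diag}(a)\Xi$ has a positive definite limit, and the left-hand side of (3.4) stays bounded. Hence $\sum_j\zeta_{ij}/a_j=0$ for each $i$, and the right-hand side is identically zero. The two traces on the left are nonnegative, so $R_-^{1/2}T_0R_+^{1/2}=0$. Thus $\beta_{kl}(\eta,\xi)=0$ when $\xi$ is supported in $\mathcal I$ and $\eta$ in $\mathcal A$. This proves the first claim.

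For $i\in\mathcal P$, apply (3.3) with $\mathcal A=\{i\}$. The functional $\xi\mapsto u_i^TE_lV\xi$ on $\ker J$ vanishes when $\xi_i=0$, so it equals $\theta_{il}\xi_i$ for some scalar $\theta_{il}$. For $i\in\mathcal Q$, the choice $\mathcal I=\{i\}$ works in the same way. Thus

$$u_i^TE_lV\xi=\theta_{il}\xi_i\ \ (i\in\mathcal P),\qquad u_i^TE_kV\eta=-\theta_{ik}\eta_i\ \ (i\in\mathcal Q). \tag{3.5}$$

The identities (2.5) now give $\sum_k\theta_{ik}=1$ and (3.1). □

The graph enters through the next lemma, proved in the Appendix. Its first part is an infinitesimal form of the unique representability of graphic matroids [3]. For $w\in\mathbb R^{\mathcal E}$, let $\beta_w(\eta,\xi)=\sum_iw_i\eta_i\xi_i$, regarded as a bilinear form on $\mathcal R\times\mathcal C$.

**Lemma 3.4.** *Let $\mathcal G$ be loopless and 2-connected.*

*i) Every bilinear form on $\mathcal R\times\mathcal C$ that vanishes on disjointly supported pairs equals some $\beta_w$. The vector $w$ is unique up to a constant vector.*

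*ii) If $\beta_w$ has rank at most $s$, where $s\ge1$, then $w$ is $(2s-1)$-tame.*

*Proof of Theorem 3.2.* The statement about treewidth follows from (2.4). Suppose that the conclusion fails, so that Lemma 3.3 applies.

Choose linear maps that extend each $\xi\in\mathcal C$ to a vector of $\ker J$ vanishing on $\mathcal E''$, and each $\eta\in\mathcal R$ to a vector of $\operatorname{range}J^T$ vanishing on $\mathcal E'$. Then $\eta_i\xi_i=0$ outside $\mathcal E$. Each $\beta_{kl}$ thus induces a form on $\mathcal R\times\mathcal C$ that vanishes on disjointly supported pairs. By Lemma 3.4(i) it is represented by a vector $w^{kl}$. Set

$$g^k=-\sum_{i\in\mathcal Q\cap\mathcal E}\theta_{ik}e_i,\qquad \tilde g^l=\sum_{i\in\mathcal P\cap\mathcal E}\theta_{il}e_i.$$

Assumption 1 of Lemma 3.1 follows from (3.1) and the uniqueness in Lemma 3.4(i).

For fixed $k$, all the forms $\beta_{kl}$ depend on $\eta$ only through $E_kV\eta$. By (3.5), so do the forms $\theta_{ik}\eta_i\xi_i$ with $i\in\mathcal Q$. Any sum of these forms therefore has rank at most $s$. The same argument applies for fixed $l$, using $E_lV\xi$. By Lemma 3.4(ii), assumptions 2 and 3 hold with $h=2s-1<\mathrm{bw}(\mathcal G)$.

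Lemma 3.1 gives $-1_{\mathcal Q\cap\mathcal E}=1_{\mathcal P\cap\mathcal E}$, a contradiction. □

### 3.2. Estimates for totally unimodular constraints

For formulations of saddle point type we can double the threshold and treat all totally unimodular matrices. The growth rate that we obtain is weaker.

Let $\mathcal S$ be a set of $m-2$ indices, and label four other indices $1,2,3,4$. Write $\mathcal Sij$ for $\mathcal S\cup\{i,j\}$. If $\mathcal S13$, $\mathcal S24$, $\mathcal S14$ and $\mathcal S23$ are all bases, we call them a *square*. The next lemma belongs to the theory of rigid valuated matroids [6]. A direct proof is given in the Appendix.

**Lemma 3.5.** *Let $\nu$ be an integer-valued function on the bases of $J$ with $\nu(\mathcal S13)+\nu(\mathcal S24)=\nu(\mathcal S14)+\nu(\mathcal S23)$ for every square. Then $\nu(B)=\nu_0+w^T1_B$ for some scalar $\nu_0$ and integer vector $w$, and $w$ is unique up to a constant vector.*

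**Theorem 3.6.** *Let $J$ be indecomposable and totally unimodular. Take a formulation of order $N$ and a partition of saddle point type, with block size $s<\mathrm{bw}(J)$. Then there are a test path and $\gamma>0$ such that $\kappa(d)\ge\gamma\mu^{-1/N}$ for all sufficiently small $\mu$.*

*Proof.* Suppose that no such path exists. We deform $L$ by an array $t=(t_{kl})$ of real variables. Its rows are indexed by the blocks of the second group and by $\mathcal P$. Its columns are indexed by the blocks of the first group and by $\mathcal Q$. Multiply block $(k,l)$ of $G$ by $t_{kl}$, block $l$ of $u_i$ by $t_{il}$ for $i\in\mathcal P$, and block $k$ of $u_i$ by $t_{ki}$ for $i\in\mathcal Q$. The other variables are unused. Call the resulting symmetric matrix $L^t(d)$, and write

$$f(t,d)=\det L^t(d)\prod_{i\in\mathcal Q}d_i=\sum_{B\subseteq\{1,\dots,n\}}f_B(t)\prod_{i\notin B}d_i.$$

By Lemma 2.3, $f_B(\mathbf 1)\ne0$ exactly when $B$ is a basis.

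*The support of $f$.* Let $M$ and $M^t$ be $L$ and $L^t$ preconditioned by the same $P$. Each preconditioned block of $G$ has norm at most $\|M\|$. So does each preconditioned rank-one term, because $F$ and $C$ are sums of SPSD terms. Thus $\|M^t\|\le c_t\|M\|$ with $c_t$ independent of $d$ and $P$, and

$$|f(t,d)|\le\big(c_t\kappa(d)\big)^N|f(\mathbf 1,d)|.$$

On the test path with $\mathcal I=B$ and $a=\mathbf 1$, the monomial indexed by $B$ dominates every other monomial by a factor of at least $1/\mu$. If $B$ is not a basis and $f_B(t)\ne0$ for some $t$, then $\kappa^N=\Omega(1/\mu)$, contrary to our supposition. So $f_B\equiv0$ unless $B$ is a basis.

*The sign of $f$.* Negating the second block row of $L^t(d)$ gives a matrix with SPSD symmetric part, whose determinant is nonnegative. Hence $f$ does not change sign for real $t$ and $d>0$. By the dominance just noted, no $f_B$ changes sign. For a basis $B$, the leading monomial of $f_B$ in a fixed lexicographic order therefore has even exponents. Denote them by $2\nu_{kl}(B)$.

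*Squares.* This step uses an idea from the theory of stable polynomials [2]. Differentiating $\log|f|$ twice gives, for $i\ne j$,

$$\partial_if\,\partial_jf-f\,\partial_i\partial_jf=f^2\operatorname{tr}\big((L^t)^{-1}\partial_iL^t\,(L^t)^{-1}\partial_jL^t\big)\ge0,$$

because each $\partial_iL^t$ is SPSD. By continuity, the left-hand side is nonnegative for all real $t$ and $d$.

Given a square, set the weights in $\mathcal S$ to zero and take leading coefficients in the weights outside $\mathcal S\cup\{1,2,3,4\}$. With $f_{ij}=f_{\mathcal Sij}$, the inequality for the pair $1,2$ becomes

$$(f_{24}d_3+f_{23}d_4)(f_{14}d_3+f_{13}d_4)\ge f_{12}f_{34}\,d_3d_4.$$

By the three-term Plücker relation, $\det J_{\mathcal S12}\det J_{\mathcal S34}$ is a sum of two numbers $\pm1$. Total unimodularity forces it to be zero, so $f_{12}f_{34}\equiv0$. Two real linear forms with a nonnegative product are linearly dependent. Thus $f_{13}f_{24}=f_{14}f_{23}$ for all $t$. Comparing leading monomials and applying Lemma 3.5, we obtain integer vectors $w^{kl}$ such that $\nu_{kl}(B)-(w^{kl})^T1_B$ does not depend on $B$.

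*Row and column sums.* Multiplying all variables attached to a block by a scalar is a congruence of $L^t$. So $f_B$ is homogeneous in these variables, of degree twice the order of the block. In the variables attached to $i\in\mathcal P$, it is homogeneous of degree 2 if $i\notin B$ and degree 0 otherwise. For $i\in\mathcal Q$ these two cases are exchanged. Assumption 1 of Lemma 3.1 therefore holds with $g^i=-e_i$ for $i\in\mathcal P$, $\tilde g^i=e_i$ for $i\in\mathcal Q$, and zero vectors for the blocks. Assumption 3 holds with $h=s$.

Let $w$ be the sum of a subset of one row or column. The corresponding sum of the $\nu_{kl}(B)$ lies in $[0,s]$ for every basis. The greedy algorithm for bases of largest and smallest weight gives

$$\sum_{j\in\mathbb Z}\lambda(\{i:w_i>j\})=\max_Bw^T1_B-\min_Bw^T1_B\le s.$$

A union of level sets of $w$ is a union of sets $\{i:j<w_i\le j'\}$ in which no threshold is used twice. Since $\lambda$ is symmetric and subadditive under unions and intersections, $w$ is $s$-tame. This is assumption 2.

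Lemma 3.1 now gives $-1_{\mathcal P}=1_{\mathcal Q}$, a contradiction. □

## 4. An ideal block diagonal preconditioner

We now construct a formulation whose block size nearly meets these bounds. It uses the interface spaces of a branch decomposition, as does the dynamic program in [4]. The preconditioner consists of recursive Schur complements, following the construction for block tridiagonal matrices in [19]. See [12] for other preconditioners for tree-coupled systems.

**Theorem 4.1.** *For every indecomposable $J$ there are a formulation and a partition of saddle point type, with block size at most $\lfloor\frac32\mathrm{bw}(J)\rfloor$, that have the following property. For every $d>0$ there is a positive definite block diagonal $P$ such that the eigenvalues of $P^{-1}L(d)$ lie in*

$$\left[-3,\ -\frac1{16n^2}\right]\cup\left[\frac1{16n^2},\ 3\right].$$

*Proof.* Take a tree of width $\mathrm{bw}(J)$, and root it at a new vertex that subdivides an edge. For a vertex $v$, let $\mathcal X_v$ be the set of leaves below it, and put

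$$\mathcal U_v=\operatorname{range}J_{\mathcal X_v}\cap\operatorname{range}J_{\mathcal X_v^c}.$$

This space has dimension $\lambda(\mathcal X_v)\le\mathrm{bw}(J)$ and is zero at the root. If $v'$ and $v''$ are the children of $v$, then $\mathcal U_v\subseteq\mathcal U_{v'}+\mathcal U_{v''}$. Indeed, write $f\in\mathcal U_v$ as $f'+f''$, with the two terms spanned by the columns below $v'$ and $v''$. Then $f'=f-f''$ is also spanned by the columns outside $\mathcal X_{v'}$, and similarly for $f''$.

Set $f_i=J_{\{i\}}x_i$ at the leaves, and introduce an unknown $f_v\in\mathcal U_v$ at each other vertex. Then $Jx=0$ if and only if these unknowns can be chosen with

$$f_v=f_{v'}+f_{v''}\qquad\text{at every inner vertex }v. \tag{4.1}$$

At a given $v$, the dimension of the space of solution triples and the dimension of $\mathcal U_{v'}+\mathcal U_{v''}$ add up to at most $3\,\mathrm{bw}(J)$. We use whichever is smaller.

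- If the second is smaller, impose (4.1) as one block of equations in $\mathcal U_{v'}+\mathcal U_{v''}$.
- Otherwise, parametrize the solution triples bijectively by a new unknown $g_v$. Impose three blocks of equations, expressing $f_{v'}$, $f_{v''}$ and $f_v$ in terms of $g_v$.

Let $L(d)$ be the KKT matrix for minimizing $\frac12x^TDx-r^Tx$ under these constraints, with empty blocks omitted. The $x$-part of any solution is $S(d)r$. Each unknown and each block of multipliers forms one block of the partition, of order at most $\lfloor\frac32\mathrm{bw}(J)\rfloor$.

The nonzero off-diagonal blocks of $L$ define a rooted tree with fewer than $4n$ levels, along which unknowns and multipliers alternate. Its leaves are the $x_i$, with diagonal entries $d_i$. All other diagonal blocks are zero.

For each inner block $k$, the matrix formed by the blocks $L_{kl}$ over the children $l$ has full row rank. In the first case above, this holds because $f_{v'}+f_{v''}$ ranges over $\mathcal U_{v'}+\mathcal U_{v''}$, which contains $\mathcal U_v$. In the second case, $g_v$ is determined by $(f_{v'},f_{v''})$, the map $g_v\mapsto f_v$ is onto, and the remaining couplings are nonsingular.

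We can therefore define positive definite blocks, from the leaves upward, by

$$P_i=d_i\ \text{ at the leaves},\qquad P_k=\sum_{l\text{ child of }k}L_{kl}P_l^{-1}L_{lk}.$$

Let $T$ have blocks $T_{kl}=P_k^{-1/2}L_{kl}P_l^{-1/2}$ when $l$ is a child of $k$, and zero blocks otherwise. Let $E$ be the coordinate projector onto the leaves. Let $\Sigma$ be diagonal, with entries $1$ on unknowns and $-1$ on multipliers. Then $TT^T=I-E$, $T\Sigma T^T=-\Sigma(I-E)$ and $T^{4n}=0$. Hence

$$P^{-1/2}LP^{-1/2}=E+T+T^T=(\Sigma+T)\Sigma(\Sigma+T)^T.$$

The middle expression has norm at most 3. A finite Neumann series gives $\|(\Sigma+T)^{-1}\|\le4n$. Thus $L(d)$ is nonsingular, so it is a formulation, and the eigenvalue bounds follow. □

The theorem also covers convex quadratic programs with a diagonal Hessian, whose entries can be added to $d$. Combining it with Section 3 and (2.4) gives the following.

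**Corollary 4.2.** *i) Let $J$ be the incidence matrix, with one row removed, of a loopless 2-connected oriented graph $\mathcal G$. The least block size $s_*$ for which some formulation has an ideal preconditioner satisfies*

$$\tfrac13\mathrm{tw}(\mathcal G)\le s_*\le\tfrac32\mathrm{tw}(\mathcal G).$$

*Moreover, $s_*=1$ if and only if $\mathcal G$ is series-parallel.*

*ii) Let $J$ be indecomposable and totally unimodular. Among formulations and partitions of saddle point type, the least such block size lies between $\mathrm{bw}(J)$ and $\lfloor\frac32\mathrm{bw}(J)\rfloor$.*

Thus $s_*$ is of order $\sqrt n$ for square grids, and of order $n$ for 2-connected expanders of bounded degree. In the latter case the block size in [16, Theorem 4.5] is optimal up to a constant factor, over all formulations.

**Example 1.** Let $\mathcal G$ be the complete graph on four vertices. Let $\mathcal I$ be the triangle that avoids the vertex whose row is removed, and let $a=\mathbf 1$. Then

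$$K_1=\mu^{-1}(3I-\mathbf 1\mathbf 1^T)+\mu I.$$

Averaging over permutations shows that a multiple of the identity is an optimal diagonal preconditioner, so $\kappa=1+3/\mu^2$. If the row of a vertex of the triangle is removed instead, the Jacobi-scaled matrix has limiting condition number 3. By symmetry, this second formulation fails on another triangle. Since $\mathrm{bw}(\mathcal G)=2$, Theorem 3.2 shows that every formulation, of any dimension, fails on some test path under diagonal scaling.

## 5. Conclusions

We have compared all symmetric formulations with rank-one dependence on the barrier weights, under block diagonal preconditioning with a fixed partition. On 2-connected networks, the least block size of an ideal preconditioner is proportional to the treewidth. Below one third of the treewidth, no formulation improves on the $1/\mu$ worst-case growth of the unpreconditioned unreduced matrix along test paths.

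The analysis does not cover unsymmetric formulations, weights that enter with higher rank, overlapping blocks, or partitions that change with the iterate. We also leave open whether the rate $1/\mu$ holds throughout the range of Theorem 3.6.

## Appendix

*Proof of Lemma 3.4.* i) Let $\beta$ be such a form, and let $\delta_v$ be the row of the full incidence matrix at vertex $v$. The functional $\beta(\delta_v,\cdot)$ vanishes on the vectors of $\mathcal C$ that are zero on all edges at $v$. Hence

$$\beta(\delta_v,\xi)=\sum_{i\text{ at }v}w_{v,i}(\delta_v)_i\xi_i$$

for some scalars $w_{v,i}$. Let $i^+$ and $i^-$ be the head and tail of edge $i$. Since $\sum_v\delta_v=0$, the vector with entries $w_{i^+,i}-w_{i^-,i}$ is orthogonal to $\mathcal C$. Its entries therefore equal $\phi(i^+)-\phi(i^-)$ for some function $\phi$ on the vertices.

Because $\delta_v^T\xi=0$, we may replace $w_{v,i}$ by $w_{v,i}-\phi(v)$. The two values on each edge then agree. The $\delta_v$ span $\mathcal R$, so $\beta=\beta_w$.

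For uniqueness, suppose $\beta_w=0$. Any two edges $i,j$ at a vertex $v$ lie on a common cycle. Evaluating $\beta_w$ at $\delta_v$ and this cycle gives $w_i=w_j$. Thus $w$ is constant.

ii) We prove the following for all graphs, by induction on $\lambda$. If the edges split into $\mathcal X$ and $\mathcal Y$, no value of $w$ occurs on both sets, and $\lambda=\lambda(\mathcal X)\ge1$, then $2\operatorname{rank}\beta_w\ge\lambda+1$.

Deleting or contracting an edge restricts the form and cannot increase its rank. Deleting an edge that lies on a cycle within $\mathcal X$ leaves $\lambda$ unchanged. So does contracting an edge of $\mathcal X$ whose ends are not connected within $\mathcal Y$. The same holds with the sets exchanged. We may thus assume that $\mathcal X$ and $\mathcal Y$ are both maximal spanning forests, with $\lambda$ edges each.

There are $2\lambda$ edges and at least $\lambda+1$ nonisolated vertices. One of these has degree at most 3, and at most 2 if $\lambda\le2$. Its edges contain a minimal edge cut $\mathcal Z$. This cut contains some $i\in\mathcal X$ and some $j\in\mathcal Y$, and some cycle meets it in exactly these two edges.

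Let $\eta\in\mathcal R$ be the signed indicator of $\mathcal Z$. On that cycle, $\beta_w(\eta,\cdot)$ takes the value $\pm(w_i-w_j)\ne0$. It vanishes on all vectors of $\mathcal C$ that avoid $\mathcal Z$. Deleting $\mathcal Z$ therefore lowers the rank of $\beta_w$ by at least one. This settles the case $\lambda=1$. The deletion replaces $\lambda$ by $\lambda+1-|\mathcal Z|$, which for $\lambda\ge2$ is at least $\max\{1,\lambda-2\}$. The induction hypothesis completes the proof. □

*Proof of Lemma 3.5.* For a basis $B$, join $i\in B$ to $j\notin B$ when $B-i+j$ is a basis. This bipartite graph is the nonzero pattern of $J_B^{-1}J_{B^c}$. It is connected because $J$ is indecomposable, and this proves uniqueness. Put $\omega_{ij}=\nu(B-i+j)-\nu(B)$.

We claim that, for every $B$, the alternating sum of $\omega$ around each chordless cycle is zero. For length four this is the hypothesis on squares. In a longer cycle, take consecutive vertices $l,i,j,k$ with $i,k\in B$, and pivot to $B-i+j$. The vertices other than $i,j$ then form a chordless cycle with one new edge $kl$. By the hypothesis on squares, the surviving edges keep their values, and the new edge has value $\omega_{il}-\omega_{ij}+\omega_{kj}$. The alternating sum is unchanged, and the claim follows by induction on the length.

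Chordless cycles generate all cycles. So for a fixed $B$ there is an integer vector $w$ with $\omega_{ij}=w_j-w_i$. After subtracting the corresponding affine function, $\nu$ vanishes at $B$ and at all bases one exchange away.

A basis two exchanges away corresponds to a nonsingular $2\times2$ submatrix of $J_B^{-1}J_{B^c}$. One of its two diagonal products is nonzero, so this basis forms a square with $B$ and two neighbors of $B$. Hence $\nu$ vanishes there too. The property of vanishing at a basis and all its neighbors thus passes to each neighbor. Any two bases are linked by exchanges, so $\nu$ vanishes identically. □

## REFERENCES

[1] J. Arrizabalaga and Z. Manchester. Implicit primal-dual interior-point methods for quadratic programming. arXiv:2604.00364, 2026.

[2] P. Brändén and R.S. González D'León. On the half-plane property and the Tutte group of a matroid. *Journal of Combinatorial Theory, Series B*, 100:485–492, 2010.

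[3] T.H. Brylawski and D. Lucas. Uniquely representable combinatorial geometries. In *Teorie Combinatorie*, pages 83–104. Accademia Nazionale dei Lincei, Rome, 1976.

[4] W.H. Cunningham and J. Geelen. On integer programming and the branch-width of the constraint matrix. In *Integer Programming and Combinatorial Optimization*, pages 158–166. Springer, 2007.

[5] S. Dong, Y.T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365, 2020.

[6] A.W.M. Dress and W. Wenzel. Valuated matroids. *Advances in Mathematics*, 93:214–250, 1992.

[7] G.M. Engel and H. Schneider. Matrices diagonally similar to a symmetric matrix. *Linear Algebra and its Applications*, 29:131–138, 1980.

[8] A. Forsgren. Inertia-controlling factorizations for optimization algorithms. *Applied Numerical Mathematics*, 43:91–107, 2002.

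[9] J. Geelen, B. Gerards, N. Robertson, and G. Whittle. Obstructions to branch-decomposition of matroids. *Journal of Combinatorial Theory, Series B*, 96:560–570, 2006.

[10] A. Ghannad, D. Orban, and M.A. Saunders. Linear systems arising in interior methods for convex optimization: a symmetric formulation with bounded condition number. *Optimization Methods and Software*, 37:1344–1369, 2022.

[11] C. Greif, E. Moulding, and D. Orban. Bounds on eigenvalues of matrices arising from interior-point methods. *SIAM Journal on Optimization*, 24:49–83, 2014.

[12] C. Hansknecht, B. Heinzelreiter, J.W. Pearson, and A. Potschka. A framework for the solution of tree-coupled saddle-point systems. arXiv:2410.23385, 2024.

[13] I.V. Hicks and N.B. McMurray. The branchwidth of graphs and their cycle matroids. *Journal of Combinatorial Theory, Series B*, 97:681–692, 2007.

[14] F. Mazoit and S. Thomassé. Branchwidth of graphic matroids. In *Surveys in Combinatorics 2007*, pages 275–286. Cambridge University Press, 2007.

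[15] R.D.C. Monteiro, J.W. O'Neal, and T. Tsuchiya. Uniform boundedness of a preconditioned normal matrix used in interior-point methods. *SIAM Journal on Optimization*, 15:96–100, 2004.

[16] B. Morini, V. Simoncini, and M. Tani. Spectral estimates for unreduced symmetric KKT systems arising from Interior Point methods. *Numerical Linear Algebra with Applications*, 23:776–800, 2016.

[17] B. Morini, V. Simoncini, and M. Tani. A comparison of reduced and unreduced KKT systems arising from interior point methods. *Computational Optimization and Applications*, 68:1–27, 2017.

[18] N. Robertson and P.D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory, Series B*, 52:153–190, 1991.

[19] J. Sogn and W. Zulehner. Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems. *IMA Journal of Numerical Analysis*, 39:1328–1359, 2019.

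[20] D.A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM Journal on Matrix Analysis and Applications*, 35:835–885, 2014.
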